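\documentclass[runningheads,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\allowdisplaybreaks

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{exm}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{{\rm d}}

\title{The exact price of weak dependence in the prediction of quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The price of weak dependence for quantiles}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We determine how accurately the quantiles of a weakly dependent, possibly
non-mixing, time series can be predicted. For series with bounded
$\theta_\infty$-coefficients, Alquier and Li obtained an excess risk of order
$n^{-1/2}$, up to a logarithm, and asked for a method that adapts to the
coefficients. Under the same dependence assumption and the usual density
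condition, we prove that the minimax rate with $d$ parameters is
$(d+\log n)/n$ for $n$ large. The logarithm, which is absent for means, cannot be
removed. For fixed $d$ we find the minimax rate for every dependence profile and
every confidence level. In particular, with coefficient $b_j$ at lag $j$, the rate
$1/n$ is achievable if and only if $\sum_j\sqrt{b_j/j}<\infty$. The squared
coverage error has the same rates. One Gibbs estimator, which uses no knowledge of
the dependence, attains all of them.
\end{abstract}

\section{Introduction}

An economic forecast is of limited use without a measure of its uncertainty, and a
natural way to give one is to forecast quantiles. A parametric model provides
quantiles, but they are reliable only if the model is right. Statistical learning
starts instead from a family of predictors and competes with the best of them for
the quantile loss of \cite{KB}. See \cite{BP} for the sequential approach and
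\cite{AW,AL} for the batch approach.

Alquier and Li \cite{AL} studied the Gibbs estimator for bounded series under one
dependence assumption: the coefficients $\theta_{\infty,n}(1)$ of \cite{Rio,DDL}
are bounded. This condition involves only Lipschitz functions of the series, so it
covers non-mixing processes such as the autoregression of \cite{Andrews}. Their
remainder is of order $n^{-1/2}$ up to a logarithm, and their optimal temperature
depends on the unknown coefficients. They left open the adaptation to these
coefficients and the analysis of the online risk.

Faster rates have since been obtained under other dependence conditions:
$\varphi$-mixing with $\sum_j\sqrt{\varphi_j}<\infty$ \cite{ALW}, $\beta$- or
$\varphi$-mixing \cite{AD}, geometric $\mathcal C$-mixing \cite{HS}, or $\beta$-
together with $\rho$-mixing \cite{BN}. Coverage guarantees without mixing are
proved in \cite{ZCW}, under a decay condition on the dependence of threshold
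indicators. As for adaptation, it is noted in \cite{ALW} that the empirical risk
minimizer attains the slow rate without tuning. Recent work estimates or bypasses
the dependence constants for Markov chains \cite{KA}, regenerative processes
\cite{BA} and contracting chains with infinite memory \cite{AlD}. To our
knowledge, the optimal rate under the assumption of \cite{AL} was not known.

In this paper we find this rate. Let $T$ be the bound on the coefficients, in units
of the diameter of the state space. For linear quantile prediction with $d$
parameters and $n$ large, the minimax excess risk is of order
\begin{equation}\label{headline}
 \frac{T}{n}\left(d+\log\frac{en}{T}\right).
\end{equation}
Thus fast rates require no mixing. Yet quantiles are strictly harder than means,
which can be estimated with variance $T/n$. The loss is exactly one logarithm, and
it is added to the dimension instead of multiplying it. For fixed $d$,
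\eqref{headline} is one case of a formula that holds for all dependence profiles,
including long memory, and all confidence levels. The Gibbs estimator with uniform
prior and $\lambda=n$ is minimax for all of them simultaneously. We also bound its
online risk, and we solve the adaptation problem for an arbitrary prior when no
density condition is available.

The lower bound rests on a process whose memory gets longer as the observation gets
closer to the quantile. Lipschitz functions hardly detect this memory, while its
effects on the quantile add up over scales. The upper bound holds for any convex
Lipschitz loss and builds on three known ideas. The first is that a Wasserstein
coefficient controls indicator functions through its square root \cite{DP}; we use
a version for subgradients. The second is the dyadic martingale decomposition
behind \cite{MW,PUW}. For the empirical distribution function at one point, and
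coefficients bounded lag by lag, these two already give an upper bound involving
$\sum_j\sqrt{b_j/j}$. The assumption of \cite{AL} only bounds a sum over lags, whose
allocation may depend on the past, and we handle this by shifting the dyadic grid at
random. The third idea is the convexity argument of \cite{Pollard}, which we make
quantitative.

Section~\ref{context} fixes the notation and Section~\ref{gibbs} defines the
estimators. The oracle inequalities are stated in Section~\ref{theory}.
Section~\ref{appli} applies them to quantiles and gives the minimax theorem, which
is the main result. All the proofs are in Section~\ref{proofs}.

\section{The context}
\label{context}

Let $(X_t)_{t\in\mathbb Z}$ be a stationary series with values in a compact set
$\mathcal X\subset\mathbb R^p$ of diameter at most $B$ for the Euclidean norm
$\|\cdot\|$. Put $\mathcal F_s=\sigma(X_t,t\le s)$ and
$\E_s=\E[\,\cdot\,|\mathcal F_s]$. Conditional expectations are computed from
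regular conditional distributions. We fix a number of lags $k$ and observe
$X_{1-k},\dots,X_n$.

The predictors are indexed by a compact convex set $\Theta\subset\mathbb R^d$ with
nonempty interior. The loss of $\theta$ at date $t$ is
$\ell_t(\theta)=\ell(\theta;X_t,\dots,X_{t-k})$.

\medskip
\noindent{\bf Assumption Lip}: $\ell$ is convex and continuous in $\theta$, and
there are $a_0,\dots,a_k\ge0$ with $\sum_i a_i\le L$ such that, for all
$\theta\in\Theta$ and $x,x'\in\mathcal X^{k+1}$,
$$|\ell(\theta;x)-\ell(\theta;x')|\le\sum_{i=0}^k a_i\|x_i-x_i'\|.$$

We put $\kappa=(k+1)LB$. The assumptions of \cite{AL} on the loss and on the
predictors imply {\bf Lip}, with another value of $L$.

\begin{dfn}
The risk is $R(\theta)=\E\,\ell_t(\theta)$, and $\theta^*$ is a minimizer of $R$ on
$\Theta$.
\end{dfn}

\begin{exm}\label{exq}
Let $Y_t$ be the first coordinate of $X_t$, and let
$\Phi_t=\phi(X_{t-1},\dots,X_{t-k})$ for a Lipschitz map $\phi$ with values in
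$\mathbb R^d$. Linear prediction of the quantile of order $\tau\in(0,1)$ corresponds
to
$$\ell_t(\theta)=g_\tau(Y_t-\theta^\top\Phi_t),\qquad
g_\tau(y)=y\,(\tau-\mathbf 1_{y<0}).$$
Assumption {\bf Lip} holds. The GDP predictors of \cite{AL} have this form, with
$d=4$.
\end{exm}

The confidence level is $1-\varepsilon$ with $0<\varepsilon\le1/8$. In the theorems
we write
$$q=\log(2/\varepsilon),\qquad m=\lceil n/q\rceil .$$
The letter $c$ stands for positive universal constants, and $c(\cdot)$, $c'(\cdot)$
for positive constants that depend only on their arguments. Their values may change
from one occurrence to the next.

\section{Gibbs estimator}
\label{gibbs}

\begin{dfn}[Gibbs estimator]
Let $r_n(\theta)=n^{-1}\sum_{t=1}^n\ell_t(\theta)$. For $\lambda>0$, put
$$\hat\theta_\lambda=
\frac{\int_\Theta\theta\,e^{-\lambda r_n(\theta)}\,\dd\theta}
{\int_\Theta e^{-\lambda r_n(\theta)}\,\dd\theta}.$$
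We write $\hat\theta_\infty$ for a minimizer of $r_n$.
\end{dfn}

This is the estimator of \cite{Catoni,AL} with a uniform prior. The choice
$\lambda=n$ will turn out to be rate optimal whatever the dependence.

For a general prior $\pi$ on $\Theta$ the temperature matters, and we select it by a
tournament. Let $\mathcal K$ denote the Kullback divergence.

\begin{dfn}[Gibbs tournament]
Let $n\ge4$ and $J=\lfloor\log_2n\rfloor-1$. Take disjoint intervals
$D_0,D_J,D_{J-1},\dots,D_1$ of $\{1,\dots,n\}$, in this chronological order, with
$|D_j|=\lfloor n2^{-j-1}\rfloor$. Let $r^{(j)}$ be the average loss over $D_j$. For
$1\le j\le J$, let $\rho_j$ minimize $\int r^{(0)}\dd\rho$ subject to
$\mathcal K(\rho,\pi)\le4^jq$, and let $\theta_j$ be its mean. Let
$\tilde\theta_{J+1}$ minimize $r^{(0)}$. For $j=J,\dots,1$, let $\tilde\theta_j$ be
whichever of $\theta_j$ and $\tilde\theta_{j+1}$ has the smaller $r^{(j)}$. The
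output is $\tilde\theta=\tilde\theta_1$.
\end{dfn}

Each $\rho_j$ is a Gibbs distribution, proportional to $e^{-\lambda r^{(0)}}\pi$ for
a data-dependent $\lambda$, or the limit of these distributions as
$\lambda\to\infty$.

\section{Theoretical results}
\label{theory}

For a finite set $S$ of positive integers, put
$$\theta_\infty(S)=\sup_f\bigl\|\E_0f((X_j)_{j\in S})-\E f((X_j)_{j\in S})
\bigr\|_\infty,$$
where the supremum is over the functions such that
$|f(x)-f(x')|\le\sum_{j\in S}\|x_j-x'_j\|$. The coefficient
$\theta_{\infty,n}(1)$ is the supremum of $\theta_\infty(S)$ over $|S|\le n$.

A {\it profile} is a pair $(C,b)$, where $(C_j)_{j\ge0}$ is concave and
nondecreasing with $C_0=0$ and $C_1=1$, and $(b_j)_{j\ge1}$ is nonnegative and
nonincreasing with $b_1=1$.

\medskip
\noindent{\bf Assumption WeakDep}$(C,b)$: for every $S$,
$$\theta_\infty(S)\le B\min\Bigl(C_{|S|},\sum_{j\in S}b_j\Bigr).$$

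The sequence $C$ bounds the dependence accumulated over several dates, and $b$
bounds it lag by lag. Either constraint can be dropped, by taking $C_j=j$ or
$b_j=1$ for all $j$. We call {\bf WeakDep}$(T)$ the case $C_j=\min(j,T)$, $b_j=1$,
where $T\ge1$. It says that $\theta_{\infty,n}(1)\le BT$ for all $n$, which is the
assumption of \cite{AL}.

\begin{dfn}
Let $\mathcal W$ be the set of sequences $w$ such that $0\le w_j\le b_j$ and
$w_1+\dots+w_j\le C_j$ for all $j\ge1$. Put
$$\Lambda_N=\max_{w\in\mathcal W}\sum_{j=1}^Nw_j,\qquad
\Gamma_N=\max_{w\in\mathcal W}\Biggl(\sum_{j=1}^N\sqrt{\frac{w_j}{j}}\Biggr)^2 .$$
\end{dfn}

The first quantity governs means: by Lemmas~\ref{lemcond} and~\ref{lemcov} below,
$r_n(\theta)$ has variance at most $4\kappa^2\Lambda_n/n$. The second will govern
quantiles. By Lemma~\ref{lemprofile},
$1\le\Lambda_N\le\Gamma_N\le\Lambda_N\log(eN)$, and under {\bf WeakDep}$(T)$ with
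$T\le N$,
\begin{equation}\label{gammaT}
\Lambda_N=T,\qquad \frac T9\log\frac{eN}T\le\Gamma_N\le9T\log\frac{eN}T .
\end{equation}

Even for independent data, a fast rate requires some curvature of the risk.

\medskip
\noindent{\bf Assumption Curv}$(A,\varrho)$: there is a norm $|\cdot|$ on
$\mathbb R^d$, given by an inner product, such that $|u|^2\le\varrho$ implies
$\theta^*+u\in\Theta$ and
$$|u|^2/A\le R(\theta^*+u)-R(\theta^*)\le|u|^2 .$$

Here $A\ge1$ and $\varrho>0$. The condition involves only the stationary law of
$k+1$ consecutive observations. The loss need not be smooth, and neither the norm
nor the constants have to be known.

\begin{thm}[Fast oracle inequality]\label{upper}
Assume {\bf Lip}, {\bf WeakDep}$(C,b)$ and {\bf Curv}$(A,\varrho)$. There is a
constant $c_A$, depending only on $A$, with the following property. Let
$\lambda\in(0,\infty]$ and
$$\Delta=c_A\left[\frac\kappa m\left(\Gamma_m+\Bigl(d+\frac\kappa\varrho\Bigr)
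\Lambda_m\right)+\frac d\lambda\right].$$
If $\Delta\le\varrho$, then with probability at least $1-\varepsilon$,
$$R(\hat\theta_\lambda)-R(\theta^*)\le|\hat\theta_\lambda-\theta^*|^2\le\Delta .$$
\end{thm}

The term $\Gamma_m$ is multiplied neither by $d$ nor by $1/\varrho$. The theorem
also controls the losses actually incurred when the estimator is refitted along the
series.

\begin{cor}[Online risk]\label{online}
For $2^i<t\le2^{i+1}$, let $\hat\theta[t]$ be the Gibbs estimator computed from
$\ell_1,\dots,\ell_{2^i}$ with $\lambda=2^i$. Under the three assumptions of
Theorem~\ref{upper},
$$\E\sum_{t=2}^n\bigl[\ell_t(\hat\theta[t])-R(\theta^*)\bigr]
\le c(A,\varrho,\kappa,d)\,\Gamma_n\log(2n).$$
\end{cor}

Under {\bf WeakDep}$(T)$ this is $O(T\log^2n)$. Without curvature, adaptation is
still possible, for any prior, at the cost of a constant factor.

\begin{thm}[Adaptive PAC-Bayesian inequality]\label{adaptive}
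Assume {\bf Lip} and {\bf WeakDep}$(C,b)$. For any prior $\pi$, with probability at
least $1-\varepsilon$,
$$R(\tilde\theta)\le\inf_\rho\left\{\int R\,\dd\rho+c\,\kappa
\sqrt{\frac{\Lambda_n\,[\mathcal K(\rho,\pi)+q]}{n}}\right\},$$
where the infimum is over all probability measures on $\Theta$.
\end{thm}

Under {\bf WeakDep}$(T)$, and for fixed $k$, this is the bound that
\cite[Theorem~1]{AL} would give if $\lambda$ could be optimized for each $\rho$ with
$T$ known, with the factor $T$ improved to $\sqrt T$. The estimator $\tilde\theta$
uses none of $L$, $B$, $C$ and $b$.

\section{Application to quantile prediction}
\label{appli}

\subsection{Application of Theorem~\ref{upper}}

We now work with Example~\ref{exq}. The coverage of the predictor $\theta$ is
$p_\theta=\Prob(Y_t\le\theta^\top\Phi_t\,|\,\Phi_t)$. It is a function of $\Phi_t$,
and $\|\cdot\|_2$ denotes the $L^2$ norm under the stationary law of $\Phi_t$.

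\medskip
\noindent{\bf Assumption Dens}: $\theta^*$ is interior to $\Theta$ and
$\E\,\Phi_t\Phi_t^\top$ is invertible. For some $h>0$, the law of
$Y_t-\theta^{*\top}\Phi_t$ given $\Phi_t$ has on $[-h,h]$ a density between two
positive constants $f_-$ and $f_+$.
\medskip

The linear model may be wrong, and the law of $Y_t$ given the whole past may be
discrete.

\begin{cor}\label{corq}
Assume {\bf Dens} and put $|u|^2=\frac{f_+}2\E(u^\top\Phi_t)^2$. Let $\varrho>0$ be
such that $|u|^2\le\varrho$ implies $\theta^*+u\in\Theta$ and
$-h\le u^\top\Phi_t\le h$ almost surely. Then {\bf Curv}$(f_+/f_-,\varrho)$ holds.
On the event of Theorem~\ref{upper},
$$\|p_{\hat\theta_\lambda}-p_{\theta^*}\|_2^2\le2f_+\Delta .$$
If one coordinate of $\phi$ equals $1$, then $\E\,p_{\theta^*}=\tau$.
\end{cor}

So, under {\bf WeakDep}$(T)$, two predicted quantiles with an intercept give an
interval whose stationary coverage is within $O(\sqrt{T\log(n)/n})$ of the nominal
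level.

\subsection{The minimax rate}

We show that these bounds cannot be improved, even in the simplest regression model.
Take $k=1$ and $X_t=(Y_t,e_{I_t})$, where $Y_t\in[-\tau,1-\tau]$,
$I_t\in\{1,\dots,d\}$ and $e_1,\dots,e_d$ is the canonical basis of $\mathbb R^d$.
Take $B=2$, $\Theta=[-1,1]^d$ and $\Phi_t=e_{I_{t-1}}$. For $d=1$, the problem is to
estimate a quantile of $Y_t$.

Let $\mathcal P$ be the set of stationary laws that satisfy {\bf WeakDep}$(C,b)$, for
which $I_t$ is uniform and the density of $Y_t$ given $I_{t-1}$ lies between $1/2$
and $3/2$ on $[-\tau,1-\tau]$. The minimax excess risk at confidence $1-\varepsilon$
is
$$\mathcal M_n(\varepsilon)=\inf\Bigl\{x:\ \exists\,\hat\theta,\
\sup_{\Prob\in\mathcal P}\Prob\bigl(R(\hat\theta)-R(\theta^*)>x\bigr)\le\varepsilon
\Bigr\}.$$
Here $\hat\theta$ is any estimator, and it is allowed to know the profile.

\begin{thm}[Minimax rate]\label{minimax}
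{\rm(a)} For every profile, every $n\ge1$ and every $\varepsilon\le1/8$,
$$c(\tau)\,\frac{\Gamma_m}m\le\mathcal M_n(\varepsilon)\le
c'(\tau,d)\,\frac{\Gamma_m}m .$$
{\rm(b)} Under {\bf WeakDep}$(T)$ with $T\le n$, let $\psi$ be the
quantity~\eqref{headline}. If $d\psi$ is smaller than a constant depending only on
$\tau$, then
$$c(\tau)\,\psi\le\mathcal M_n(1/8)\le c'(\tau)\,\psi .$$
In both cases the upper bound is attained by $\hat\theta_\lambda$ for every
$\lambda\in[n,\infty]$. All these statements remain true if the excess risk is
replaced by the squared coverage error $\|p_{\hat\theta}-\tau\|_2^2$.
\end{thm}

\subsection{Results for some profiles}

Fix $d$ and $\varepsilon$. When $C_j=j$, we have
$\Gamma_N=(\sum_{j\le N}\sqrt{b_j/j})^2$. Therefore
$$\mathcal M_n(\varepsilon)=O(1/n)\quad\Longleftrightarrow\quad
\sum_{j\ge1}\sqrt{b_j/j}<\infty .$$
This is strictly stronger than $\sum_jb_j<\infty$, which suffices for means. It is
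strictly weaker than $\sum_j\sqrt{b_j}<\infty$, which is what one needs to sum the
bounds of \cite{DP} on indicators. The table gives the orders of magnitude, with
$C_j=j$ in the last four rows.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Profile & Means: $\Lambda_n/n$ & Quantiles: $\mathcal M_n(\varepsilon)$\\
\hline
{\bf WeakDep}$(T)$, $T\le n$ & $T/n$ & $T\log(en/T)/n$\\
$b_j=j^{-\gamma}$, $\gamma>1$ & $1/n$ & $1/n$\\
$b_j=1/(j\log^2(ej))$ & $1/n$ & $(\log\log n)^2/n$\\
$b_j=1/j$ & $\log(n)/n$ & $\log^2(n)/n$\\
$b_j=j^{-\gamma}$, $0<\gamma<1$ & $n^{-\gamma}$ & $n^{-\gamma}$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

The cost of weak dependence in quantile prediction is $\Gamma_n$, and a Gibbs
estimator pays no more than this without knowing the dependence. Three limitations
remain. The series is bounded. The dependence on $d$ is shown to be sharp only under
{\bf WeakDep}$(T)$, at fixed confidence, and when $d\psi$ is small. Finally, the
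lower bounds concern the risk $R$ of \cite{AL}; we do not claim that the online
bound of Corollary~\ref{online} is optimal.

\section{Proofs}
\label{proofs}

\subsection{Some preliminary lemmas}

In this subsection $m$ is an arbitrary positive integer.

\begin{lemma}\label{lemprofile}
The maximum defining $\Gamma_m$ is attained at a nonincreasing sequence that vanishes
after $m$. Moreover $1\le\Lambda_m\le\Gamma_m\le\Lambda_m\log(em)$,
and~\eqref{gammaT} holds.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lemprofile}.}
We may restrict to sequences that vanish after $m$, which form a compact set. If
$w_j<w_{j+1}$, replace both by their average. The sequence stays in $\mathcal W$,
because $b$ is nonincreasing and $C$ is concave. Its sum is unchanged and
$\sum_j\sqrt{w_j/j}$ increases strictly. This proves the first claim.

Among the maximizers for $\Lambda_m$, choose one that maximizes
$\sum_j\sqrt{w_j/j}$. By the same argument it is nonincreasing, so
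$w_j\le\sqrt{w_j/j}\,\sum_{i\le j}\sqrt{w_i/i}$. Summing over $j$ gives
$\Lambda_m\le\Gamma_m$. The sequence $(1,0,0,\dots)$ gives $\Lambda_m\ge1$, and the
Cauchy--Schwarz inequality gives $\Gamma_m\le\Lambda_m\log(em)$.

For~\eqref{gammaT}, the value of $\Lambda_N$ is clear. Put $H=\log(eN/T)$. Using
$w_j\le1$ for $j\le T$ and Cauchy--Schwarz for $j>T$, we get
$\sqrt{\Gamma_N}\le2\sqrt T+\sqrt{TH}\le3\sqrt{TH}$. Conversely,
$$\frac H3\le\log\Bigl(1+\frac N{2T}\Bigr)\le\sum_{j=1}^N\frac1{j+T}
\le\log\Bigl(1+\frac NT\Bigr)\le H .$$
So $w_j=T\mathbf 1_{j\le N}/((j+T)H)$ defines an element of $\mathcal W$, and it
gives $\sqrt{\Gamma_N}\ge\sqrt{TH}/3$.
\hfill$\blacksquare$

\medskip
The dependence assumption enters the upper bounds only through the variables
$$v_{s,j}=\frac1\kappa\sup_{\theta\in\Theta}
\bigl|\E_s\ell_{s+j-1}(\theta)-R(\theta)\bigr|,\qquad j\ge1 .$$
Let $\mathcal V$ be the set of sequences $v$ such that $0\le v_j\le1/(k+1)$ for all
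$j$ and $(v_{k+1+j})_{j\ge1}\in\mathcal W$. It is defined by linear inequalities, so
it is stable under averages and conditional expectations.

\begin{lemma}\label{lemcond}
Under {\bf Lip} and {\bf WeakDep}$(C,b)$, almost surely
$(v_{s,j})_{j\ge1}\in\mathcal V$ for all $s$. Every $v\in\mathcal V$ satisfies
\begin{equation}\label{Vbounds}
\sum_{j=1}^{m+1}v_j\le2\Lambda_m,\qquad
\sum_{j=1}^m\sqrt{v_j/j}\le3\sqrt{\Gamma_m}.
\end{equation}
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lemcond}.}
By stationarity take $s=0$. Assumption {\bf Lip} gives
$|\ell_t(\theta)-R(\theta)|\le LB$, hence $v_{0,j}\le1/(k+1)$. The loss
$\ell_{k+j}(\theta)$ is an $L$-Lipschitz function of $X_j,\dots,X_{j+k}$, so
$|\E_0\ell_{k+j}(\theta)-R(\theta)|\le\kappa b_j$. For fixed
$\theta_1,\dots,\theta_N$ and any choice of signs,
$\sum_{j\le N}\pm\ell_{k+j}(\theta_j)$ is an $L$-Lipschitz function of
$X_1,\dots,X_{N+k}$. Hence, by concavity of $C$,
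$$\sum_{j\le N}\bigl|\E_0\ell_{k+j}(\theta_j)-R(\theta_j)\bigr|\le LB\,C_{N+k}
\le\kappa C_N .$$
Almost surely these bounds hold for all parameters in a countable dense set, and so
for all parameters by continuity. This proves the first claim.

The first $k+1$ terms contribute at most $1$ and $2$ to the two sums
in~\eqref{Vbounds}. The other terms contribute at most $\Lambda_m$ and
$\sqrt{\Gamma_m}$, which are both at least $1$.
\hfill$\blacksquare$

\medskip
The next lemma turns conditional moments into exponential tails. It is a stopping
argument of John--Nirenberg type.

\begin{lemma}\label{lemtail}
Let $N\ge1$ be an integer, $x\ge1$ and $m=\lceil N/x\rceil$. Let $(Z_t)_{t\ge1}$ be
adapted, with values in a Euclidean space. Assume that $|Z_t|\le\sigma$ and
$\E_s|Z_{s+1}+\dots+Z_{s+j}|\le\sigma$ almost surely, for all $t\ge1$, $s\ge0$ and
$j\le m$. Then
$$\Prob\left(\Bigl|\frac1N\sum_{t=1}^NZ_t\Bigr|>\frac{144\,\sigma}m\right)
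\le e^{-x}.$$
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lemtail}.}
The case $m=1$ is trivial, so we may assume $m\le2N/x$. Put $S_t=Z_1+\dots+Z_t$,
$\nu_0=0$ and
$$\nu_{i+1}=\min\bigl(\nu_i+m,\ \inf\{t>\nu_i:|S_t-S_{\nu_i}|>17\sigma\}\bigr).$$
Then $|S_t-S_{\nu_i}|\le18\sigma$ for $\nu_i\le t\le\nu_{i+1}$. The moment assumption
extends to these stopping times, by splitting according to their values.

Call step $i$ short if $\nu_{i+1}<\nu_i+m$. On this event the triangle inequality
gives $\E[\,|S_{\nu_i+m}-S_{\nu_i}|\mid\mathcal F_{\nu_{i+1}}]\ge16\sigma$. So step
$i$ is short with probability at most $1/16$ given $\mathcal F_{\nu_i}$. Let
$y=\lceil x\rceil$. The probability that at least $y$ of the first $2y$ steps are
short is at most $2^{2y}16^{-y}\le e^{-x}$. Outside this event $\nu_{2y}\ge ym\ge N$,
and therefore $|S_N|\le36y\sigma\le72x\sigma\le144\sigma N/m$.
\hfill$\blacksquare$

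\medskip
We also need a standard covariance bound.

\begin{lemma}\label{lemcov}
Let $(Z_t)_{t\ge0}$ be real, bounded and adapted, with
$\sum_{j=0}^m|\E_sZ_{s+j}|\le z$ almost surely for all $s\ge0$. Then, for $s\ge0$ and
$N\le m$,
$$\E_s\Bigl(\sum_{t=s+1}^{s+N}Z_t\Bigr)^2\le2z\sum_{t=s+1}^{s+N}\E_s|Z_t| .$$
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lemcov}.}
The square is at most $2\sum_tZ_t(Z_t+\dots+Z_{s+N})$. Condition the term of index
$t$ on $\mathcal F_t$.
\hfill$\blacksquare$

\medskip
Under {\bf Curv}, let $\langle\cdot,\cdot\rangle$ be the inner product associated
with $|\cdot|$. Let $\xi_t$ be the subgradient of $\ell_t$ at $\theta^*$, for this
inner product, that has the smallest norm. The next lemma is the source of
$\Gamma_m$.

\begin{lemma}\label{lemscore}
Under the assumptions of Theorem~\ref{upper}, $\E\xi_t=0$ and, almost surely,
\begin{equation}\label{grad}
|\E_s\xi_{s+j-1}|\le\sqrt{8\kappa v_{s,j}}+4\kappa v_{s,j}/\sqrt\varrho .
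\end{equation}
Moreover, with $\sigma^2=c\,m\kappa(\Gamma_m+\kappa\Lambda_m/\varrho)$, we have
$|\xi_t|\le\sigma$ and $\E_s|\xi_{s+1}+\dots+\xi_{s+N}|^2\le\sigma^2$ for all $s$ and
all $N\le m$.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lemscore}.}
Since $\ell$ is bounded and $\theta^*$ is interior, $\xi_t$ is bounded. Let
$t=s+j-1$. For $|u|^2\le\varrho$,
$$\langle\E_s\xi_t,u\rangle\le\E_s[\ell_t(\theta^*+u)-\ell_t(\theta^*)]
\le|u|^2+2\kappa v_{s,j}.$$
Hence $|\E_s\xi_t|\le r+2\kappa v_{s,j}/r$ for $0<r\le\sqrt\varrho$. Taking
$r^2=\min(2\kappa v_{s,j},\varrho)$, or $r\to0$ if $v_{s,j}=0$, gives~\eqref{grad}.
The same argument without conditioning gives $\E\xi_t=0$, and the case $j=1$ gives
$|\xi_t|\le\sigma$.

For the second moment, take $s=0$. Let $I$ be the integer such that $m\le2^I<2m$, and
fix a shift $z\in\{0,\dots,2^I-1\}$. For $1\le t\le N$ and $0\le i\le I$, let $t_i$
be the largest integer in $[1,t]$ congruent to $z$ modulo $2^i$, and $t_i=0$ if there
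is none. Put $t_{I+1}=0$. As $t_0=t$,
$$\sum_{t=1}^N\xi_t=\sum_{t=1}^N\E_0\xi_t+\sum_{i=0}^IM_i,\qquad
M_i=\sum_{t=1}^N(\E_{t_i}-\E_{t_{i+1}})\xi_t .$$
In $M_i$, the terms with $t_i=0$ vanish. Group the others according to the value
$s=t_i$. The group of $s$ consists of the dates $s\le t\le\min(s+2^i-1,N)$. On it,
$t_{i+1}$ is constant and equals either $s$ or $\max(s-2^i,0)$. The sums over the
groups are therefore martingale differences. Writing $m_i=\min(2^i,m)$, we obtain
$$\E_0|M_i|^2\le\sum_{\substack{1\le s\le m\\ s\equiv z\ {\rm mod}\ 2^i}}
\E_0\Bigl(\sum_{j=1}^{m_i}|\E_s\xi_{s+j-1}|\Bigr)^2 .$$

Now draw $z$ uniformly, and let $\|\cdot\|_*$ be the $L^2$ norm with respect to $z$
and to the conditional law given $\mathcal F_0$. Each $s$ appears in the last sum
with probability $2^{-i}$. Put $\bar v_j=m^{-1}\sum_{s=1}^m\E_0v_{s,j}$, so that
$\bar v\in\mathcal V$. We insert~\eqref{grad}. We treat its first term by Minkowski's
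inequality, and its second term by the almost sure bound
$\sum_{j\le m_i}v_{s,j}\le\min(2^i,2\Lambda_m)$. This gives
$$\|M_i\|_*\le\sqrt{m2^{-i}}\left[\sum_{j=1}^{m_i}\sqrt{8\kappa\bar v_j}
+\frac{4\kappa}{\sqrt\varrho}\min(2^i,2\Lambda_m)\right].$$
We have $\sum_{i:2^i\ge j}2^{-i/2}\le4/\sqrt j$ and
$\sum_{i\ge0}2^{-i/2}\min(2^i,y)\le7\sqrt y$ for $y>0$. So~\eqref{Vbounds}, applied
to $\bar v$, yields
$$\sum_{i=0}^I\|M_i\|_*\le c\sqrt{m\kappa\Gamma_m}
+c\,\kappa\sqrt{m\Lambda_m/\varrho}.$$
Finally, by~\eqref{grad}, \eqref{Vbounds} and Cauchy--Schwarz,
$$\sum_{t=1}^N|\E_0\xi_t|\le4\sqrt{m\kappa\Lambda_m}+8\kappa\Lambda_m/\sqrt\varrho .$$
This is of the required order because $\Lambda_m\le\min(\Gamma_m,m)$. As
$\sum_t\xi_t$ does not depend on $z$, the triangle inequality for $\|\cdot\|_*$
completes the proof.
\hfill$\blacksquare$

\medskip
The last lemma is known from simulated annealing \cite{KV,KL}. We include its short
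proof.

\begin{lemma}\label{lemgibbs}
We have $r_n(\hat\theta_\lambda)\le\min_\Theta r_n+d/\lambda$.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lemgibbs}.}
Let $\lambda<\infty$. Translate so that $0$ minimizes $r_n$, and put $f=r_n-r_n(0)$.
By convexity,
$\mu^d\int_\Theta e^{-\mu f(\theta)}\dd\theta=\int_{\mu\Theta}e^{-\mu f(y/\mu)}\dd y$
is nondecreasing in $\mu$. Its logarithmic derivative at $\mu=\lambda$ is $d/\lambda$
minus the mean of $f$ under the Gibbs distribution. This mean is therefore at most
$d/\lambda$, and we conclude by Jensen's inequality.
\hfill$\blacksquare$

\subsection{Proof of Theorems~\ref{upper} and~\ref{adaptive} and of the corollaries}

\noindent{\it Proof of Theorem~\ref{upper}.}
Put $\delta=\sqrt\Delta/2$ and $\gamma=1/(16A)$. Define
$$H_t(u)=\ell_t(\theta^*+u)-\ell_t(\theta^*)-\langle\xi_t,u\rangle .$$
This function is convex and nonnegative, and it vanishes at $0$. With bars denoting
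averages over $1\le t\le n$,
\begin{equation}\label{decomp}
r_n(\theta^*+u)-r_n(\theta^*)=\langle\bar\xi,u\rangle+\bar H(u).
\end{equation}

{\it Step 1: the linear term.} By Lemmas~\ref{lemtail} and~\ref{lemscore}, with
probability at least $1-e^{-q}=1-\varepsilon/2$,
\begin{equation}\label{step1}
|\bar\xi|\le c\sqrt{\kappa(\Gamma_m+\kappa\Lambda_m/\varrho)/m}\le\gamma\delta,
\end{equation}
provided $c_A$ is large enough.

{\it Step 2: the convex term on a net.} Let $\mathcal N$ be a $\gamma\delta$-net of
the sphere $\{|u|=\delta\}$, contained in this sphere, with at most
$(3/\gamma)^d=(48A)^d$ points. Put $q'=q+d\log(48A)$ and $m'=\lceil n/q'\rceil$. Then
$m'\le m\le\lceil q'/q\rceil m'\le2d\log(48A)\,m'$. Since
$4\delta^2\ge c_A\kappa d\Lambda_m/m$, we get
$$\kappa\Lambda_{m'}\le\beta^2m'\delta^2,\qquad\beta^2=8\log(48A)/c_A .$$
Take $c_A$ large enough that $\beta\le1/18$.

Fix $u\in\mathcal N$. Put $Q=\E H_t(u)$, which lies in $[\delta^2/A,\delta^2]$, and
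$Z_t=H_t(u)-Q$. By~\eqref{grad} and $\delta\le\sqrt\varrho$, we have
$|\E_sZ_{s+j-1}|\le6\kappa v_{s,j}+\delta\sqrt{8\kappa v_{s,j}}$. So,
by~\eqref{Vbounds} and Cauchy--Schwarz,
$$\sum_{j=0}^{m'}|\E_sZ_{s+j}|\le12\kappa\Lambda_{m'}
+\delta\sqrt{32\kappa m'\Lambda_{m'}}\le z:=18\beta m'\delta^2\le m'\delta^2 .$$
Because $H_t\ge0$, we have $|Z_t|\le Z_t+2Q$, whence
$\sum_{j=1}^{m'}\E_s|Z_{s+j}|\le3m'\delta^2$. By Lemma~\ref{lemcov}, we can apply
Lemma~\ref{lemtail} with $x=q'$ and $\sigma^2=6zm'\delta^2$; note that
$|Z_t|\le z\le\sigma$. With probability at least $1-e^{-q'}$,
$$|\bar H(u)-Q|\le144\sqrt{108\beta}\;\delta^2\le\frac{\delta^2}{2A},$$
again for $c_A$ large. By a union bound, with probability at least $1-\varepsilon/2$,
\begin{equation}\label{step2}
\frac{\delta^2}{2A}\le\bar H(u)\le2\delta^2\quad\text{for all }u\in\mathcal N .
\end{equation}

{\it Step 3: convexity.} Assume~\eqref{step1} and~\eqref{step2}. In every unit
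direction, the support function of $\mathcal N$ is at least $(1-\gamma)\delta$. So
the convex hull of $\mathcal N$ contains the ball of radius $\delta/2$, and
$\bar H\le2\delta^2$ on this ball.

Let $|u|=2\delta$; then $\theta^*+u\in\Theta$, as $\Delta\le\varrho$. There are
$u'\in\mathcal N$ and $|y|\le\delta/2$ such that $u'=u/2+2\gamma y$. This is a convex
combination of $u$, $y$ and $0$, so
$$\frac{\delta^2}{2A}\le\bar H(u')\le\frac12\bar H(u)+4\gamma\delta^2 .$$
Hence $\bar H(u)\ge\delta^2/(2A)$. By~\eqref{decomp}, if $c_A\ge16A$,
$$r_n(\theta^*+u)-r_n(\theta^*)\ge\frac{\delta^2}{2A}-2\gamma\delta^2
>\frac{\delta^2}{4A}\ge\frac d\lambda .$$
By convexity of $r_n$, the same holds whenever $|u|\ge2\delta$ and
$\theta^*+u\in\Theta$. Lemma~\ref{lemgibbs} then forces
$|\hat\theta_\lambda-\theta^*|^2<4\delta^2=\Delta$, and {\bf Curv} gives the bound on
the risk.
\hfill$\blacksquare$

\medskip
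\noindent{\it Proof of Corollary~\ref{online}.}
Let $\hat\theta$ be the estimator computed from $N=2^i$ losses, and let $K$ denote
constants depending on $(A,\varrho,\kappa,d)$. For this sample size,
$\Delta\le Kq\Gamma_N/N$. By Lemma~\ref{lemgibbs} the excess risk never exceeds
$2\kappa+d$, which takes care of the case $\Delta>\varrho$. So, for all $q\ge\log16$,
the excess risk is larger than $Kq\Gamma_N/N$ with probability at most $2e^{-q}$. Its
expectation is thus at most $K\Gamma_N/N$. By Lemma~\ref{lemcond},
$\sum_{t=N+1}^{2N}|\E_N\ell_t(\hat\theta)-R(\hat\theta)|\le2\kappa\Lambda_N$. Each
period therefore contributes at most $K\Gamma_n$, and there are at most
$\log_2(2n)$ periods.
\hfill$\blacksquare$

\medskip
\noindent{\it Proof of Theorem~\ref{adaptive}.}
Put $\omega=\kappa\sqrt{\Lambda_n/n}$. Let $\theta$ be measurable with respect to the
observations before $D_j$, and move the time origin to the date preceding $D_j$. The
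variables $Z_t=\ell_t(\theta)-R(\theta)$ are bounded by $\kappa$. By
Lemmas~\ref{lemcond} and~\ref{lemcov}, a sum of at most $N\le n$ consecutive $Z_t$ has
conditional second moment at most $4\kappa^2N\Lambda_n$. Since
$|D_j|\ge n2^{-j-2}$, Lemma~\ref{lemtail} gives
\begin{equation}\label{subg}
\Prob\bigl(|r^{(j)}(\theta)-R(\theta)|>c\,\omega\sqrt{2^jx}\bigr)\le e^{-x},
\qquad x\ge1 .
\end{equation}

For $j=0$ and fixed $\theta$, this implies
$\E\exp\{(r^{(0)}(\theta)-R(\theta))^2/(c\,\omega^2)\}\le2$. We integrate with respect
to $\pi$ and apply Markov's inequality. We then use Jensen's inequality and
$\int f\dd\rho\le\mathcal K(\rho,\pi)+\log\int e^f\dd\pi$, as in \cite{Catoni}. With
probability at least $1-\varepsilon/2$, for all $\rho$,
\begin{equation}\label{pb}
\Bigl|\int(r^{(0)}-R)\,\dd\rho\Bigr|\le c\,\omega\sqrt{\mathcal K(\rho,\pi)+q}.
\end{equation}

Next apply~\eqref{subg} to $\theta_j$ and $\tilde\theta_{j+1}$, with $x=q+j+1$. With
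probability at least $1-\varepsilon/2$, for all $1\le j\le J$,
$$R(\tilde\theta_j)\le\min\{R(\theta_j),R(\tilde\theta_{j+1})\}
+c\,\omega\sqrt{2^j(q+j+1)} .$$
Adding the errors of rounds $1,\dots,j$, we get
$$R(\tilde\theta)\le\min\{R(\theta_j),R(\tilde\theta_{j+1})\}+c\,\omega2^j\sqrt q .$$

Fix $\rho$. If $\mathcal K(\rho,\pi)\le4^Jq$, take the smallest $j\ge1$ such that
$\mathcal K(\rho,\pi)\le4^jq$. By convexity of $R$, the definition of $\rho_j$
and~\eqref{pb}, $R(\theta_j)\le\int R\,\dd\rho+c\,\omega2^j\sqrt q$. Otherwise take
$j=J$, and use $R(\tilde\theta_{J+1})\le R(\theta^*)+2\kappa$ together with
$\kappa\le\omega\sqrt n\le4\omega2^J$. In both cases
$4^jq\le4[\mathcal K(\rho,\pi)+q]$, and the result follows.
\hfill$\blacksquare$

\medskip
\noindent{\it Proof of Corollary~\ref{corq}.}
Let $F$ be the distribution function of $Y_t-\theta^{*\top}\Phi_t$ given $\Phi_t$.
From $g_\tau(y-x)-g_\tau(y)=\int_0^x(\mathbf 1_{y\le s}-\tau)\,\dd s$, we get
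$$R(\theta^*+u)-R(\theta^*)=\E\bigl[u^\top\Phi_t\,(F(0)-\tau)\bigr]
+\E\int_0^{u^\top\Phi_t}(F(s)-F(0))\,\dd s .$$
For $|u|^2\le\varrho$, the last term lies between $(f_-/f_+)|u|^2$ and $|u|^2$. The
linear term then vanishes, because $\theta^*$ is an interior minimizer. This proves
{\bf Curv}, and also $\E\,p_{\theta^*}=\tau$ when there is an intercept. Finally,
$\|p_{\theta^*+u}-p_{\theta^*}\|_2^2\le f_+^2\E(u^\top\Phi_t)^2=2f_+|u|^2$.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{minimax}}

Put $\tau_0=\min(\tau,1-\tau)$, and let $F_i$ be the distribution function of $Y_t$
given $I_{t-1}=i$. Then $F_i(\theta_i^*)=\tau$, and
$$R(\theta)-R(\theta^*)=\frac1d\sum_{i=1}^d\int_{\theta_i^*}^{\theta_i}
(F_i(y)-\tau)\,\dd y,\qquad
\|p_\theta-\tau\|_2^2=\frac1d\sum_{i=1}^d(F_i(\theta_i)-\tau)^2 .$$
We call these two quantities the errors of $\theta$.

\medskip
\noindent{\it Upper bounds.}
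Assumption {\bf Lip} holds with $a_0=1$ and $a_1=\sqrt2$, so we can take $L=3$ and
$\kappa=12$. Each $\theta_i^*$ is at distance at least $2\tau_0/3$ from the endpoints
of $[-\tau,1-\tau]$. So Corollary~\ref{corq} applies with $h=2\tau_0/3$, $A=3$ and
$\varrho=\tau_0^2/(3d)$. For $\lambda\ge n$,
$$\Delta\le c'(\tau)\,(\Gamma_m+d\Lambda_m)/m .$$
If $\Delta\le\varrho$, both errors are at most $3\Delta$ with probability at least
$1-\varepsilon$. If $\Delta>\varrho$, they are at most $2\le2\Delta/\varrho$. As
$\Lambda_m\le\Gamma_m$, this proves the upper bound in (a).

In (b) we have $n/3\le m\le n$. For $d\psi$ small enough, $T\le m$, and~\eqref{gammaT}
gives $\Delta\le c'(\tau)\psi\le\varrho$. This proves the upper bound in (b).

\medskip
\noindent{\it Two observations for the lower bounds.}
First, suppose that $F_i(0)=\tau-s_iD$ for all $i$, with $s_i=\pm1$ and $D>0$. If
$s_i\theta_i\le0$, then $|F_i(\theta_i)-\tau|\ge D$. Since $F_i$ is $3/2$-Lipschitz,
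we also have $\int_{\theta_i^*}^{\theta_i}(F_i-\tau)\ge D^2/3$. So both errors of
$\theta$ are at least
\begin{equation}\label{wrong}
\frac{D^2}3\cdot\frac{\#\{i:s_i\theta_i\le0\}}d .
\end{equation}
Second, let $(X'_t)_{t\ge1}$ have the law of $(X_t)_{t\ge1}$ and be independent of
$\mathcal F_0$. Comparing $f(X)$ with $f(X')$ in the definition of $\theta_\infty(S)$
gives
\begin{equation}\label{coupling}
\theta_\infty(S)\le\sum_{j\in S}\bigl\|\,\E_0\|X_j-X_j'\|\,\bigr\|_\infty .
\end{equation}

\medskip
\noindent{\it Lower bound in (a).}

{\it Step 1: construction.} Let $w\in\mathcal W$ be the maximizer for $\Gamma_m$
given by Lemma~\ref{lemprofile}. Put
$$\eta=\frac1{5\sqrt m},\qquad h_j=\tau_0\sqrt{w_j},\qquad
N(x)=\#\{j\le m:h_j\ge x\}\quad(x>0).$$
We use four independent i.i.d.\ sequences indexed by $\mathbb Z$. The $I_t$ are
uniform on $\{1,\dots,d\}$, the $U_t$ are uniform on $[-\tau,1-\tau]$, and the
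$\chi_t$ are uniform on $\{0,1\}$. The hidden signs $\zeta_t\in\{-1,1\}$ have mean
$\eta$ under $\Prob_+$ and mean $-\eta$ under $\Prob_-$. Define
$$G_t=\sum_{0\le j<N(|U_t|)}\zeta_{t-j},\qquad
Y_t=\begin{cases}|U_t|\,{\rm sign}(G_t)&\text{if }\chi_t=1\text{ and }G_t\ne0,\\
U_t&\text{otherwise.}\end{cases}$$
Thus the sign of $Y_t$ may be decided by a majority vote of the hidden signs, and the
smaller $|Y_t|$, the further back this vote goes. The series $X_t=(Y_t,e_{I_t})$ is
stationary.

{\it Step 2: both laws belong to $\mathcal P$.} Let $\mu_N$ be the expectation of
${\rm sign}(\zeta_1+\dots+\zeta_N)$ under $\Prob_+$, with ${\rm sign}(0)=0$ and
$\mu_0=0$. We have $N(x)=0$ for $x>\tau_0$. Given $|U_t|=x\le\tau_0$, the sign of
$U_t$ is uniform. Hence, under $\Prob_\pm$, $Y_t$ is independent of $I_{t-1}$ and has
density
\begin{equation}\label{density}
1\pm\tfrac12\,{\rm sign}(y)\,\mu_{N(|y|)}\in[1/2,3/2],\qquad y\in[-\tau,1-\tau].
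\end{equation}
Build $X'$ by replacing $(\zeta_s)_{s\le0}$ with an independent copy. Then
$(X'_t)_{t\ge1}$ has the right law and is independent of $\mathcal F_0$. For $j\ge1$,
$X_j$ and $X'_j$ can differ only if $N(|U_j|)>j$, which implies $|U_j|\le h_j$.
Therefore
$$\E_0\|X_j-X'_j\|\le2\,\E\bigl[|U_j|\mathbf 1_{|U_j|\le h_j}\bigr]=2h_j^2\le w_j .$$
As $w$ is nonincreasing and belongs to $\mathcal W$, we have
$\sum_{j\in S}w_j\le\min(C_{|S|},\sum_{j\in S}b_j)$. By~\eqref{coupling},
{\bf WeakDep}$(C,b)$ holds.

{\it Step 3: the quantiles are separated.} Let $1\le N\le m$ and
$G=\zeta_1+\dots+\zeta_N$ under $\Prob_+$. For a possible value $g>0$,
$$\frac{\Prob_+(G=g)}{\Prob_+(G=-g)}=\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^g
\ge e^{2\eta g},$$
so $\mu_N\ge\E\tanh(\eta|G|)$. We have $\E G^2\ge N$ and, as $N\eta^2\le1$,
$$\E G^4\le8\bigl[\E(G-N\eta)^4+N^4\eta^4\bigr]\le8(3N^2+4N+N^2)\le64N^2 .$$
The Paley--Zygmund inequality gives $\Prob_+(|G|\ge\sqrt N/2)\ge9/1024$. Since
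$\tanh x\ge x/2$ on $[0,1]$, we get $\mu_N\ge\eta\sqrt N/500$.

By~\eqref{density}, $F_i(0)=\tau\mp D$ under $\Prob_\pm$, where
\begin{align*}
D=\frac12\int_0^{\tau_0}\mu_{N(x)}\,\dd x
&\ge\frac\eta{1000}\int_0^{\tau_0}\sqrt{N(x)}\,\dd x
=\frac\eta{1000}\sum_{j=1}^mh_j\bigl(\sqrt j-\sqrt{j-1}\bigr)\\
&\ge\frac{\eta\tau_0}{2000}\sum_{j=1}^m\sqrt{\frac{w_j}j}
=\frac{\tau_0}{10^4}\sqrt{\frac{\Gamma_m}m}.
\end{align*}

{\it Step 4: the laws are hard to distinguish.} The sample $X_0,\dots,X_n$ is a
function of $\zeta_{1-m},\dots,\zeta_n$ and of independent variables that have the
same law under $\Prob_+$ and $\Prob_-$. So the Kullback divergence $\mathcal K$
between the two laws of the sample satisfies
$$\mathcal K\le(n+m)\,\eta\log\frac{1+\eta}{1-\eta}\le6n\eta^2\le\frac{6q}{25}
<\frac q4 .$$
Given an estimator, let $E$ be the event that at least half of its coordinates are
nonpositive. By the Bretagnolle--Huber inequality \cite[Chapter~2]{Tsybakov},
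$$\Prob_+(E)+\Prob_-(E^c)\ge\tfrac12e^{-\mathcal K}>\tfrac12(\varepsilon/2)^{1/4}
\ge2\varepsilon,$$
where the last step uses $\varepsilon\le1/8$. By~\eqref{wrong}, under one of the two
laws, both errors are at least $D^2/6$ with probability larger than $\varepsilon$.
This proves the lower bound in (a).

\medskip
\noindent{\it Lower bound in (b).}
Part (a) and~\eqref{gammaT} give the bound $c(\tau)T\log(en/T)/n$, so it remains to
prove the bound $c(\tau)Td/n$. Put $\alpha^2=Td/(48n)$, and note that
$\alpha\le1/2$ when $\psi\le1$. For $s\in\{-1,1\}^d$, let $Q_s$ be the law of a pair
$(I,Y)$ in which $I$ is uniform and, given $I=i$, $Y$ has density
$$1+\alpha s_i\,{\rm sign}(y)\mathbf 1_{|y|\le\tau_0},\qquad y\in[-\tau,1-\tau].$$
Then $F_i(0)=\tau-s_iD$ with $D=\alpha\tau_0$.

Let $Z_t=(I_{t-1},Y_t)$ be the stationary Markov chain which, at each date, is
redrawn from $Q_s$ with probability $1/T$ and otherwise does not move. Then $X_t$ is
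a function of $(Z_t,Z_{t+1})$. Build $X'$ from an independent $Z'_1$, using the same
redraws at dates $t\ge2$. We have $X_j=X'_j$ as soon as a redraw occurs in $[2,j]$,
so $\E_0\|X_j-X'_j\|\le2(1-1/T)^{j-1}$. By~\eqref{coupling}, {\bf WeakDep}$(T)$
holds, and the law belongs to $\mathcal P$.

The sample is a function of the redraw dates, whose law does not depend on $s$, and
of draws from $Q_s$ whose expected number is $1+(n+1)/T\le3n/T$. If $s$ and $s'$
differ in one coordinate, then
$\mathcal K(Q_s,Q_{s'})\le\chi^2(Q_s,Q_{s'})\le8\alpha^2/d$. The divergence between
the laws of the sample is thus at most $24n\alpha^2/(Td)=1/2$. By Pinsker's
inequality, their total variation distance is at most $1/2$.

We conclude as in Assouad's lemma \cite{Tsybakov}. Draw $s$ uniformly. For any
estimator and any $i$, the event $s_i\hat\theta_i\le0$ has probability at least
$1/4$. So the proportion of such coordinates is at least $1/8$ with probability at
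least $1/7$, and this also holds for some fixed $s$. By~\eqref{wrong}, both errors
are then at least $\alpha^2\tau_0^2/24$ with probability larger than $1/8$.
\hfill$\blacksquare$

\end{document}
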